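# Conditional "knowing-wh" logics as normal modal logics: a characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Wang showed that the logic of conditionally knowing a value is a normal modal logic in disguise: it is definitionally equivalent to a normal logic with a binary diamond. We determine exactly when this happens. Take the knowledge operator together with $m$ operators of the form $\exists x\,K(\varphi\to\theta(x,c))$, for arbitrary answer relations $\theta$, over any class of frames that contains the universal ones. The resulting logic is definitionally equivalent to a normal polyadic modal logic if and only if it contains one three-variable locality axiom. Diamonds of arity $2^m$ then suffice, and this bound is optimal. The theorem also covers modalities that count or weigh worlds. Among single finitary questions for which every value has an answer, only knowing a value up to an equivalence relation gives a disguised normal logic. A question can be made normal by adding further questions exactly when it satisfies a finite chain condition, which fails for knowing a real number approximately and for knowing a functional dependence. We also show that Wang's logic of knowing how, with at least two actions, is not a disguised normal logic.

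## 1 Introduction

Much of our knowledge is reported with an embedded question: we know what the code is, where to buy a ticket, or how to get home. The logics of "knowing-wh" take these expressions as modalities (see the survey [20]). They typically combine an existential quantifier with the knowledge operator $K$, and the quantifier destroys normality. An agent may have an answer given $p$ and an answer given $q$, but no answer given $p\lor q$.

Gu and Wang [7] found that in one central case this failure is only a matter of notation. The operator $Kv(\varphi,c)$ of Wang and Fan [21] means $\exists x\,K(\varphi\to c=x)$. Write $\Diamond^c\varphi$ for its negation and $\Diamond$ for the dual of $K$. Distribution over disjunction survives only in the form

$$\mathtt{Kv}^r\!\lor:\qquad \Diamond(p\land q)\land\Diamond^c(p\lor q)\to\Diamond^cp\lor\Diamond^cq.$$

Nevertheless $\Diamond^c\varphi$ is the diagonal $\Diamond^c(\varphi,\varphi)$ of a normal binary diamond, and this binary diamond is definable in the original language. The logic therefore has a Kripke semantics without values, and the usual canonical models and bisimulations apply to it. Gu and Wang ended by proposing a similar treatment of other knowing-wh logics, including knowing how.

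Replacing equality by an arbitrary relation $\theta$ between answers and values gives the general conditional knowing-wh operator

$$\exists x\,K(\varphi\to\theta(x,c)).$$

It covers knowing a value within a margin of error, narrowing it down to $k$ candidates as in [1], knowing how one quantity depends on another, and mention-some knowledge [19]. We ask the following questions.

1. Which logics of such operators are definitionally equivalent to a normal polyadic modal logic, and what arity is needed?
2. If a logic is not of this kind, can further knowing-wh operators make it so?

Our answers start from a different reading of $\mathtt{Kv}^r\lor$.

**Observation.** *The axiom $\mathtt{Kv}^r\lor$ says that possibilities which make no difference to any of the diamonds still make no difference after further possibilities are added.*

For diamonds $\Diamond^0,\dots,\Diamond^m$, this principle is the formula

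$$\mathtt{LOC}:\qquad \bigwedge_{l\le m}\big(\Diamond^l(p\lor q)\to\Diamond^lp\big)\ \to\ \bigwedge_{l\le m}\big(\Diamond^l(p\lor q\lor r)\to\Diamond^l(p\lor r)\big).$$

It is a modal form of the locality axiom for LP-type optimization problems, due to Sharir and Welzl [16].

Our results are as follows. The first three hold over every class of frames that contains the universal ones, such as the classes of all frames, of S4 frames and of S5 frames.

- A logic with $K$ and $m$ conditional knowing-wh operators is a disguised normal logic iff it contains $\mathtt{LOC}$ (Theorem 4.5). Arity $2^m$ always suffices and is sometimes necessary (Theorem 4.7). We prove the characterization for weights in a commutative monoid, so it also covers graded modalities.
- For a single finitary question for which every value has an answer, the logic is disguised normal iff the question is a partition (Corollary 5.1). In this sense the example of [7] is the only one.
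- A question belongs to some disguised normal logic of questions, even one with infinitely many operators, iff it has finite height (Theorem 5.3).
- The logic of knowing how of [18], with at least two actions, is not disguised normal (Theorem 5.5).
- For monotone logics given by finitely many diamonds and finitely many disjunctive axioms, disguised normality is decidable (Theorem 5.6). Over arbitrary frames, every disguised normal logic of $K$ and finitely many questions has a value-free Kripke semantics with first-order frame conditions (Theorem 5.8).

Weaker connections with normal logics are well known. Monotone logics can be simulated in normal ones [9], and weakly aggregative logics are the diagonal fragments of normal polyadic logics (see [10, 15]). Neither construction makes the normal operators definable in the original language. Ding and Yang [3] give a general theory of propositional bundled modalities through neighbourhood semantics. Dvorkin [4] describes the unary normal operators definable in several normal logics. We know of no earlier criterion for definitional equivalence with a normal logic. The main difficulty is necessity, since we must rule out normal operators of every arity, combined with arbitrary nesting and negation.

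Section 2 sets up the languages and semantics. Section 3 constructs normal operators from $\mathtt{LOC}$. Section 4 proves the converse and the lower bound on arity. Section 5 contains the applications, and Section 6 lists open directions.

## 2 Unsettled questions as diamonds

Given an index set $L$, the language is

$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\Diamond^l\varphi\qquad(l\in L).$$

Unless stated otherwise, $L=\{0,\dots,m\}$. A *monotone logic* is a set of formulas that contains the tautologies, all $\neg\Diamond^l\bot$ and all $\Diamond^lp\to\Diamond^l(p\lor q)$, and is closed under modus ponens, substitution and replacement of equivalents. We write $p_I$ for $\bigvee_{i\in I}p_i$, so $p_\emptyset=\bot$.

**Definition 2.1.** A formula $F(p_1,\dots,p_n)$, with $n\ge0$ and no other variables, is *normal in* $\Lambda$ if, for each argument place, $\Lambda$ contains

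$$\neg F(\dots,\bot,\dots)\quad\text{and}\quad F(\dots,q\lor r,\dots)\leftrightarrow F(\dots,q,\dots)\lor F(\dots,r,\dots).$$

Given a set $\mathcal F$ of formulas, $\Diamond^l$ is *$\mathcal F$-definable* if $\Diamond^lp$ is $\Lambda$-equivalent to a formula built from $p$ by Boolean connectives and members of $\mathcal F$, used as connectives. The logic $\Lambda$ is *disguised normal* if every $\Diamond^l$ is definable from formulas that are normal in $\Lambda$.

This is definitional equivalence with a normal polyadic modal logic, with the Boolean connectives kept fixed.

We now turn to the semantics, for one agent and one constant $c$ with values in a nonempty set $D$. Let $\theta$ relate a nonempty set of answers to $D$. A set $A\subseteq D$ is *settled* if some answer $x$ satisfies $\theta(x,d)$ for all $d\in A$. We identify the question with its family of unsettled sets.

**Definition 2.2.** A *question* on $D$ is a family $Q\subseteq\mathcal P(D)\setminus\{\emptyset\}$ closed under supersets. A *value frame* is a triple $(S,\to,c)$, where $(S,\to)$ is a Kripke frame and $c:S\to D$. It is *universal* if ${\to}=S\times S$. Given questions $Q_l$ and a valuation,

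$$\boxed{\ s\vDash\Diamond^l\varphi\iff\{c(t): s\to t\text{ and }t\vDash\varphi\}\in Q_l.\ }$$

If $Q_l$ comes from $\theta$, then $\neg\Diamond^l\varphi$ says $\exists x\,K(\varphi\to\theta(x,c))$. Every question arises in this way, by taking its settled sets as answers. The question $\mathcal P(D)\setminus\{\emptyset\}$ gives the ordinary diamond.

Our proofs work in a wider setting, which also allows worlds to be counted. It is a variant of the monoid-labelled systems of [8].

**Definition 2.3.** A *scale* consists of

- a commutative monoid $(M,+,0)$ in which $a+b=0$ only if $a=b=0$, and
- sets $Q_l\subseteq M\setminus\{0\}$ for $l\in L$, such that $a\in Q_l$ implies $a+b\in Q_l$.

The *type* of $a\in M$ is $\operatorname{tp}(a)=\{l:a\in Q_l\}$. The scale is *epistemic* if $Q_0=M\setminus\{0\}$. It is *local* if, for all $a,b,e\in M$,

$$\operatorname{tp}(a)=\operatorname{tp}(a+b)\ \Longrightarrow\ \operatorname{tp}(a+e)=\operatorname{tp}(a+b+e).\tag{1}$$

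A *frame* for the scale is a nonempty set $S$ with maps $\mu_s:\mathcal P(S)\to M$ for $s\in S$, such that $\mu_s(\emptyset)=0$ and $\mu_s(X\cup Y)=\mu_s(X)+\mu_s(Y)$ for disjoint $X,Y$. Writing $[\![\varphi]\!]$ for the truth set of $\varphi$,

$$\boxed{\ s\vDash\Diamond^l\varphi\iff\mu_s([\![\varphi]\!])\in Q_l.\ }$$

The formulas valid on a class of frames form a monotone logic.

A family of questions is a scale on $(\mathcal P(D),\cup,\emptyset)$, which we call a *value scale*. Value frames are frames for it, with $\mu_s(X)=\{c(t):s\to t\in X\}$. Graded diamonds use the monoid $\mathbb N\cup\{\infty\}$, with $\mu_s(X)$ the number of successors of $s$ in $X$. In both cases, being epistemic means that $\Diamond^0$ is the ordinary diamond.

**Definition 2.4.** A *row* is a map $\alpha:X\to M\setminus\{0\}$ on a finite nonempty set $X$ of *points*. We regard it as the frame on $X$ in which every $\mu_s(Y)$ equals $\alpha(Y):=\sum_{x\in Y}\alpha(x)$. A class of frames is *rich* if its logic is valid on every row.

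We display a row as the list of its weights.

**Proposition 2.5.** *For a value scale, every class of value frames containing the universal ones is rich. The same holds for Kripke frames with graded diamonds.*

*Proof.* Given a row $\alpha$, take the universal value frame on $\{(x,d):d\in\alpha(x)\}$ with $c(x,d)=d$. Pull a valuation on $X$ back along $(x,d)\mapsto x$. The set of values on the preimage of $Y$ is $\alpha(Y)$, so by induction $(x,d)$ and $x$ satisfy the same formulas. For graded diamonds, replace $x$ by $\alpha(x)$ copies. ∎

## 3 Polyadic modalities from locality

In this section $\Lambda$ is any monotone logic containing $\mathtt{LOC}$. Fix $j\in L=\{0,\dots,m\}$ and put $n=2^m$. For $0\le k<n$ let

$$\delta_j^k(p)=\Diamond^jp\ \lor\bigvee_{\substack{T\subseteq L\setminus\{j\}\\ 2^{m-|T|}\le k}}\ \bigwedge_{l\in T}\Diamond^lp.$$

The normal operator we need is

$$F_j(p_1,\dots,p_n)=\bigwedge_{\emptyset\ne I\subseteq\{1,\dots,n\}}\delta_j^{\,n-|I|}(p_I).$$

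To see what it says, fix a maximal $\Lambda$-consistent set $\Gamma$. Put $\operatorname{tp}(\varphi)=\{l:\Diamond^l\varphi\in\Gamma\}$ and

$$d(\varphi)=\begin{cases}0&\text{if }j\in\operatorname{tp}(\varphi),\\ 2^{m-|\operatorname{tp}(\varphi)|}&\text{otherwise.}\end{cases}$$

Then $d$ is integer-valued, $d(\bot)=n$, and weakening a formula does not increase $d$. Moreover, $\delta_j^k(\varphi)\in\Gamma$ iff $d(\varphi)\le k$. Hence

$$F_j(\varphi_1,\dots,\varphi_n)\in\Gamma\iff d(\varphi_I)\le n-|I|\ \text{ for all }I\subseteq\{1,\dots,n\}.\tag{2}$$

The powers of two turn locality into a supermodular inequality.

**Lemma 3.1.** *If $\chi\to\varphi$ and $\chi\to\psi$ are tautologies, then $d(\varphi)+d(\psi)\le d(\chi)+d(\varphi\lor\psi)$.*

*Proof.* If $\operatorname{tp}(\chi)=\operatorname{tp}(\varphi)$, then $\mathtt{LOC}$, with $\chi,\varphi,\psi$ for $p,q,r$, gives $\operatorname{tp}(\psi)=\operatorname{tp}(\varphi\lor\psi)$. The two sides are then equal. The case $\operatorname{tp}(\chi)=\operatorname{tp}(\psi)$ is symmetric.

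Otherwise $\operatorname{tp}(\chi)$ is a proper subset of both types. Then $d(\chi)\ge2d(\varphi)$ and $d(\chi)\ge2d(\psi)$, so $d(\chi)\ge d(\varphi)+d(\psi)$. ∎

Condition (2) is thus the transversal condition of Rado [14] for the submodular function $n-d$. The next proof uses the standard uncrossing argument for such conditions (see [11, 22]).

**Lemma 3.2.** *$F_j$ is normal in $\Lambda$.*

*Proof.* It suffices to check the first argument place, in an arbitrary $\Gamma$. If this argument is $\bot$, then the condition in (2) fails for $I=\{1\}$. The formula $F_j$ is positive, and hence monotone.

Suppose that $F_j(q\lor r,p_2,\dots,p_n)\in\Gamma$, but neither $F_j(q,p_2,\dots,p_n)$ nor $F_j(r,p_2,\dots,p_n)$ is in $\Gamma$. An index set witnessing either failure must contain $1$. So there are $I,J\subseteq\{2,\dots,n\}$ with

$$d(q\lor p_I)\ge n-|I|\quad\text{and}\quad d(r\lor p_J)\ge n-|J|.$$

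Lemma 3.1 with $\chi=p_{I\cap J}$, followed by (2), gives

$$2n-|I|-|J|\le d(p_{I\cap J})+d(q\lor r\lor p_{I\cup J})\le(n-|I\cap J|)+(n-|I\cup J|-1).$$

The right side is $2n-|I|-|J|-1$, a contradiction. ∎

**Theorem 3.3.** *In a monotone logic with $m+1$ diamonds that contains $\mathtt{LOC}$, each $\Diamond^jp$ is equivalent to $F_j(p,\dots,p)$, where $F_j$ is normal and has arity $2^m$.*

*Proof.* By (2), $F_j(p,\dots,p)\in\Gamma$ iff $d(p)=0$, that is, iff $\Diamond^jp\in\Gamma$. Normality is Lemma 3.2. ∎

**Remark 3.4.** For knowing value we have $m=1$, and $F_1(p,q)$ simplifies to $\Diamond p\land\Diamond q\land\Diamond^c(p\lor q)$. This says that an accessible $p$-world and an accessible $q$-world differ on $c$, so it is the binary diamond of [7].

## 4 Locality from normality

A normal operator on a finite frame is given by a relation. We follow a single tuple of this relation as points are split and merged. Since a tuple has boundedly many coordinates, it cannot mention every one of a large number of copies of a point.

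For the next three lemmas $L$ may be infinite. Fix a scale with $M\ne\{0\}$, a monotone logic $\Lambda$, a finite set $\mathcal F$ of formulas normal in $\Lambda$, and a finite set $G\subseteq L$ containing all indices that occur in $\mathcal F$. Write $\operatorname{tp}_G(a)=\operatorname{tp}(a)\cap G$.

Call $u\ne0$ *large* if $\operatorname{tp}_G(a)\subseteq\operatorname{tp}_G(u)$ for all $a$. Large weights exist: add to any nonzero weight one member of each nonempty $Q_l$ with $l\in G$. A sum with a large summand is large. In these lemmas we consider only rows having a point of large weight, and **we assume that $\Lambda$ is valid on all such rows**.

Every formula defines an operation on the subsets of a row $\alpha$. Put

$$R_\alpha=\{(F;x_0,x_1,\dots,x_n): F\in\mathcal F\text{ is $n$-ary and }x_0\in F(\{x_1\},\dots,\{x_n\})\}.$$

We call $x_0,\dots,x_n$ the *coordinates* of such a tuple, and $x_1,\dots,x_n$ its *arguments*. A map on points acts on tuples coordinatewise.

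**Lemma 4.1.** *Let $\alpha$ and $\beta$ be rows on $X$.*

1. *If $\operatorname{tp}_G(\alpha(Y))=\operatorname{tp}_G(\beta(Y))$ for all $Y\subseteq X$, then $R_\alpha=R_\beta$.*
2. *If $R_\alpha=R_\beta$ and $\Diamond^j$ is $\mathcal F$-definable, then for all $Y\subseteq X$, $\alpha(Y)\in Q_j$ iff $\beta(Y)\in Q_j$.*
3. *Let $f:X\to X'$ be onto, and let $\alpha'(y)=\alpha(f^{-1}(y))$. Then $f$ maps $R_\alpha$ onto $R_{\alpha'}$. Moreover, a preimage of $(F;y_0,\dots,y_n)\in R_{\alpha'}$ can be chosen with any prescribed $x_0\in f^{-1}(y_0)$.*

*Proof.* (1) The diamonds with indices in $G$ define the same operations in both rows. Hence so do the members of $\mathcal F$.

(2) By normality,

$$F(Y_1,\dots,Y_n)=\bigcup_{x_1\in Y_1,\dots,x_n\in Y_n}F(\{x_1\},\dots,\{x_n\}).\tag{3}$$

So $R_\alpha$ determines the operations in $\mathcal F$, and with them every operation built from $\mathcal F$ and the Boolean connectives.

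(3) In a row, each $\Diamond^lY$ is either empty or the whole set. Since $\alpha(f^{-1}(Y))=\alpha'(Y)$, the map $f^{-1}$ commutes with the diamonds, and hence with all formulas. Thus

$$f^{-1}\big(F(\{y_1\},\dots,\{y_n\})\big)=F\big(f^{-1}(y_1),\dots,f^{-1}(y_n)\big).$$

Expanding the right side by equation (3) proves both claims. ∎

In the situation of Lemma 4.1(3), we say that $\alpha'$ arises by *merging* points of $\alpha$, and that a tuple of $R_{\alpha'}$ *lifts* to $\alpha$. By Lemma 4.1(1), replacing one large weight by another does not change $R_\alpha$. We therefore write $*$ for any large weight.

**Lemma 4.2 (Growth).** *For every $b\in M$,*

$$R_{(a_1,\dots,a_i,\dots,a_k,*)}\subseteq R_{(a_1,\dots,a_i+b,\dots,a_k,*)}.$$

*Proof.* We may assume $b\ne0$. Let $t$ be a tuple on the left with $n+1$ coordinates, and let $u$ be large. Since $u+(n+2)b$ is large, $t$ lifts to the row $(a_1,\dots,a_k,b,\dots,b,u)$ with $n+2$ new points of weight $b$. One of these does not occur in the lift. Merge it with the $i$-th point, and merge the other new points with the last point. The image of the lift is again $t$. ∎

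**Lemma 4.3.** *Let $\Diamond^j$ be $\mathcal F$-definable. Suppose that $a,b,e\neq0$ satisfy*

$$\operatorname{tp}_G(a)=\operatorname{tp}_G(a+b)\quad\text{and}\quad\operatorname{tp}_G(a+b+e)=\operatorname{tp}_G(a+2b+e).$$

*Then $a+e\in Q_j$ iff $a+b+e\in Q_j$.*

*Proof.* Compare the rows $(a,b+e,*)$ and $(a+b,b+e,*)$ on the points $1,2,3$. By the two hypotheses, the sets $\{1\}$ and $\{1,2\}$ have the same $G$-types in both rows. The set $\{2\}$ has the same weight in both, and every set containing $3$ has large weight. So Lemma 4.1(1) gives

$$R:=R_{(a,\,b+e,\,*)}=R_{(a+b,\,b+e,\,*)}.$$

Take $t\in R_{(a+b+e,*)}$. Among its lifts to $(a,b+e,*)$, choose one, $t'$, in which the point $1$ occurs as often as possible. Lift $t'$ to a tuple $t''$ of the row $(a,b,e,*)$.

Suppose that the second point of this row occurs in $t''$. Merging it with the first point sends $t''$ to a tuple of $R_{(a+b,e,*)}$. By Lemma 4.2, that tuple lies in $R_{(a+b,b+e,*)}=R$. It has the point $3$ in the same coordinates as $t'$, so it is also a lift of $t$ to $(a,b+e,*)$. It has more occurrences of $1$ than $t'$, contradicting our choice.

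Hence the second point does not occur in $t''$. Merge it with the last point, and merge the first point with the third. This sends $t''$ to $t$, so $t\in R_{(a+e,*)}$.

Together with Lemma 4.2, this proves $R_{(a+e,*)}=R_{(a+b+e,*)}$. Now apply Lemma 4.1(2) to the set consisting of the first point. ∎

For finite $L$ we can remove the second hypothesis. Here we take $G=L$.

**Proposition 4.4.** *Let $L$ be finite. If a disguised normal monotone logic is valid on all rows with a point of large weight, then the implication (1) holds whenever $a\ne0$.*

*Proof.* Choose a finite $\mathcal F$ from which all the diamonds are definable. Suppose that (1) fails for $a\neq0$, $b$ and $e$. Then $b,e\ne0$.

The types $\operatorname{tp}(a+e+kb)$, for $k=0,1,\dots$, form an increasing sequence of subsets of $L$ that is not constant. Let $k$ be the last index at which it changes, and put $e'=e+kb$. Then

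$$\operatorname{tp}(a+e')\ne\operatorname{tp}(a+b+e')=\operatorname{tp}(a+2b+e').$$

Lemma 4.3 applies to $a,b,e'$ and every $j$. It gives $\operatorname{tp}(a+e')=\operatorname{tp}(a+b+e')$, a contradiction. ∎

We can now prove the main theorem.

**Theorem 4.5 (Characterization).** *Let $\Lambda$ be the logic of a rich class of frames for an epistemic scale with $L=\{0,\dots,m\}$. The following are equivalent.*

- *(i) $\Lambda$ is disguised normal.*
- *(ii) The scale is local.*
- *(iii) $\mathtt{LOC}\in\Lambda$.*
- *(iv) Every $\Diamond^j$ is the diagonal of a formula of arity $2^m$ that is normal in $\Lambda$.*

*In particular, this holds for $K$ and any $m$ conditional knowing-wh operators, over any class of value frames containing the universal ones.*

*Proof.* (i)⇒(ii). Proposition 4.4 covers $a\ne0$. If $a=0$, then $\operatorname{tp}(a)=\operatorname{tp}(a+b)$ forces $b=0$, because the scale is epistemic.

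(ii)⇒(iii). Suppose that the antecedent of $\mathtt{LOC}$ holds at $s$. Put

$$a=\mu_s([\![p]\!]),\qquad b=\mu_s([\![q\land\neg p\land\neg r]\!]),\qquad e=\mu_s([\![r\land\neg p]\!]).$$

Then $\operatorname{tp}(a)\subseteq\operatorname{tp}(a+b)\subseteq\operatorname{tp}(\mu_s([\![p\lor q]\!]))=\operatorname{tp}(a)$. By locality, $a+e$ and $a+b+e$ have the same type. These are the weights of $[\![p\lor r]\!]$ and $[\![p\lor q\lor r]\!]$.

(iii)⇒(iv) is Theorem 3.3, and (iv)⇒(i) is immediate. The last sentence follows from Proposition 2.5. ∎

**Remark 4.6.** The criterion is unchanged if, as in [7], there are many agents and constants, each pair carrying the same $m$ questions. For sufficiency, apply Theorem 3.3 to each pair. For necessity, restrict to the frames in which every agent has the universal relation and all constants agree.

The exponential arity cannot be avoided, even by using several operators and nesting them.

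**Theorem 4.7 (Optimal arity).** *For every $m\ge1$ there is a local epistemic value scale with $L=\{0,\dots,m\}$ such that, in the logic of any rich class, $\Diamond^m$ is not definable from normal formulas of arity less than $2^m$.*

*Proof.* Let $D$ consist of the binary strings $0^j0$ and $0^j1$ for $0\le j<m$. Define the *level* of $A\subseteq D$ as follows. It is $0$ if $A$ is empty. It is the length of the longest member if $A$ is a nonempty chain in the prefix order. It is $m+1$ otherwise. Let $Q_l$ consist of the sets of level greater than $l$.

This is an epistemic scale. If $A\subseteq B$ have the same level, then both are empty, or both have level $m+1$, or both are chains with the same longest member. In each case $A\cup E$ and $B\cup E$ have the same level. So the scale is local.

Suppose that $\Diamond^m$ is definable from a finite set $\mathcal F$ of normal formulas of arity less than $2^m$. Take $G=L$, so that the large sets are those of level $m+1$. Let $A=\{0^m\}$. By Lemmas 4.2 and 4.1(2), there is a tuple

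$$t\in R_{(*,*)}\setminus R_{(A,*)}.$$

Let $n<2^m$ be its number of arguments. By Lemma 4.1(1), $R_{(B,*,*)}$ depends only on the level $j$ of $B$. Denote it by $R^j$.

*Claim. For $1\le j\le m$, there is $t_j\in R^j$ that is sent to $t$ by merging the first two points, and that has at most $n/2^j$ arguments at the middle point.*

For $j=1$, note that $\{0,1\}$ is large, so $t$ lifts to $(\{0\},\{1\},*)$. One of the first two points carries at most $n/2$ arguments. Place it in the middle, and make its weight large by Lemma 4.2.

Given $t_j$ with $j<m$, regard it as a tuple of the row $(\{0^j\},\{0^j0,0^j1\},*)$. Lift it to $(\{0^j\},\{0^j0\},\{0^j1\},*)$. One of the two middle points carries at most $n/2^{j+1}$ arguments. Merge the other one with the first point, which then has level $j+1$. Make the remaining middle weight large by Lemma 4.2. This gives $t_{j+1}$ and proves the claim.

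So $t_m\in R_{(A,*,*)}$ has no argument at the middle point. Split that point into two, of weights $A$ and $*$, and lift $t_m$ to $(A,A,*,*)$. If the coordinate $x_0$ was at the middle point, we prescribe that it go to the new point of weight $A$. The lift then avoids the third point. Merging the first two points, and also the last two, yields $t\in R_{(A,*)}$, a contradiction. ∎

## 5 Applications

In Sections 5.1 and 5.2, the logic of a value scale is taken over any fixed class of value frames containing the universal ones.

### 5.1 Knowing value and counting

A question $Q$ is *finitary* if every member of $Q$ has a finite subset in $Q$. It is *total* if every singleton is settled, that is, if every value has an answer.

**Corollary 5.1.** *The logic of $K$ and one question $Q$ is disguised normal iff the union of any two overlapping settled sets is settled. If $Q$ is finitary and total, this holds iff there is an equivalence relation $\sim$ on $D$ such that the settled sets are exactly the subsets of $\sim$-classes.*

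*Proof.* Suppose that the scale is local, and let $B,E$ be overlapping settled sets. Applying (1) to $B\cap E$, $B$ and $E$ shows that $B\cup E$ is settled.

Conversely, assume the condition on overlaps, and let $\operatorname{tp}(A)=\operatorname{tp}(A\cup B)$. If $A$ is empty or unsettled, the conclusion of (1) is clear. Otherwise $A\cup B$ is settled and overlaps $A\cup E$. Hence $A\cup E$ is settled iff $A\cup B\cup E$ is, and both sets are nonempty. Theorem 4.5 now gives the first claim.

For the second claim, put $d\sim d'$ iff $\{d,d'\}$ is settled. Totality and the condition on overlaps make $\sim$ an equivalence relation, and every settled set lies in one class. Finite subsets of a class are settled, by induction on their size. All subsets of a class are then settled, since $Q$ is finitary. The converse is clear. ∎

In the second case, $\neg\Diamond^1\varphi$ is $Kv(\varphi,c/{\sim})$. So among finitary total questions, disguised normality singles out the partitions, which are the questions of Groenendijk and Stokhof [6].

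**Corollary 5.2.** *Let $H$ be a finite set of positive integers with $1\in H$. The logic of the graded diamonds "at least $k$ successors satisfy $\varphi$", for $k\in H$, over all Kripke frames, is disguised normal iff $H=\{1,\dots,\max H\}$. For infinite $D$, the same holds for the diamonds "$c$ takes at least $k$ values on the accessible $\varphi$-worlds".*

*Proof.* If $H$ is an initial segment, then $\operatorname{tp}(a)=\operatorname{tp}(a+b)$ implies that $a=a+b$ or that $a$ already has the full type. So the scale is local. If $i\notin H$ and $1<i<k\in H$, then the weights $i-1$, $1$ and $k-i$ violate (1). For values, take disjoint sets of these sizes. ∎

The positive direction can also be obtained from Hall's marriage theorem, which is applied to graded modalities in [5].

### 5.2 Adding further questions

By Corollary 5.2, knowing a value up to two candidates does not give a disguised normal logic, but it does once $Kv$ is added. We now determine when such a repair is possible.

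For a question $Q$ and $A\subseteq D$, put $Q/A=\{E\subseteq D:A\cup E\in Q\}$. This family increases with $A$. Call $A_0\subseteq\dots\subseteq A_h$ a *strict chain* of length $h$ if the families $Q/A_i$ are distinct. The *height* of $Q$ is the supremum of the lengths of its strict chains. Finite height is a close relative of the chain condition that defines equations in stability theory [13].

**Theorem 5.3.** *For a question $Q$ on $D$, the following are equivalent.*

- *(i) $Q$ occurs in an epistemic value scale on $D$, with any index set, whose logic is disguised normal.*
- *(ii) $Q$ has finite height.*
- *(iii) $Q$ occurs in such a scale with a finite index set.*

*Proof.* (i)⇒(ii). Choose a finite set $\mathcal F$ of normal formulas defining the diamond of $Q$. Let $G$ consist of $0$ and the indices occurring in $\mathcal F$.

Suppose that $A\subseteq B$ have the same $G$-type. If $A$ is empty, so is $B$. Otherwise, for any $E$, apply Lemma 4.3 to $A$, $B$ and $A\cup E$. Its second hypothesis holds because union is idempotent. In both cases we get $Q/A=Q/B$. Hence the $G$-types increase strictly along a strict chain, and the height is at most $|G|$.

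(ii)⇒(iii). Let $g(A)$ be the greatest length of a strict chain starting at $A$. If $Q/A=Q/B$, then

$$Q/(A\cup E)=Q/(B\cup E)\quad\text{for all }E.\tag{4}$$

In that case a strict chain $A,A_1,\dots,A_h$ yields the strict chain $B,B\cup A_1,\dots,B\cup A_h$, so by symmetry $g(A)=g(B)$. If instead $A\subseteq B$ and $Q/A\ne Q/B$, then $g(A)>g(B)$.

It follows that $\{A:g(A)\le i\}$ is a question for each $i<g(\emptyset)$. Form a scale from these questions, $Q$ and $Q_0=\mathcal P(D)\setminus\{\emptyset\}$. If $A\subseteq B$ have the same type in this scale, then $g(A)=g(B)$, so $Q/A=Q/B$. By (4), the sets $A\cup E$ and $B\cup E$ agree on $g$ and on membership in $Q$. They also agree on being empty. The scale is therefore local, and Theorem 4.5 applies.

(iii)⇒(i) is trivial. ∎

**Example 5.4.** In each line of the table, the sets $A_i$ increase, $A_i\cup E_i$ is settled, and $A_{i+1}\cup E_i$ is not. So these questions have infinite height, and no collection of further questions makes their logics disguised normal.

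| Knowledge | Values | Settled sets | $A_i$ | $E_i$ |
|---|---|---|---|---|
| approximate value | $\mathbb R$ | those of diameter at most $1$ | $[0,1-2^{-i}]$ | $\{-2^{-i}\}$ |
| functional dependence | $\mathbb N^2$ | graphs of partial functions | $\{(k,0):k<i\}$ | $\{(i,1)\}$ |
| mention-some | nonempty subsets of $\mathbb N$ | those whose members share an element | $\{\mathbb N\setminus\{k\}:k<i\}$ | $\{\{i\}\}$ |

In contrast, let $\theta(\bar x,\bar y)$ be a polynomial equation over a field, with $N$ monomials in $\bar y$. Map each value $\bar y$ to the vector of these monomials. The set of answers that fit all of $A$, and hence $Q/A$, depends only on the linear span of the image of $A$. So the height is at most $N$. For instance, knowing a circle on which an unknown point of the plane lies is part of a disguised normal logic.

### 5.3 Knowing how

Wang's logic [18] has a binary operator $Kh$, interpreted on labelled transition systems. The formula $Kh(\psi,\varphi)$ holds iff some finite, possibly empty, sequence of actions is strongly executable at every $\psi$-state and leads from these states only to $\varphi$-states. *Strongly executable* means that each action is available at every state reached by the preceding ones. Definition 2.1 applies with $Kh(p,q)$ in place of $\Diamond^lp$.

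**Theorem 5.5.** *With at least two actions, the logic of $Kh$ is not disguised normal.*

*Proof.* Take two actions $x,y$, and let $D=\mathcal P(\{x,y\})$. Consider the epistemic value scale with two further questions:

- $Q_1$ consists of the nonempty sets of values with no common action;
- $Q_2$ consists of the sets containing the value $\emptyset$.

Let $\Lambda$ be the logic of the rows that have a point of large weight.

Expand such a row to a universal value frame, as in Proposition 2.5. Call the states with value $\emptyset$ *goals*. There is at least one, since a large weight is in $Q_2$. Let each action lead from every state whose value contains it to all the goals, and let there be no other transitions. No action is available at a goal, so no sequence of length two or more is strongly executable anywhere. Therefore

$$Kh(\psi,\varphi)\ \leftrightarrow\ \neg\Diamond^0(\psi\land\neg\varphi)\lor(\neg\Diamond^1\psi\land\neg\Diamond^2\neg\varphi)$$

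holds in this system. Translating $Kh$ by this equivalence sends all valid formulas of knowing how into $\Lambda$. In particular, it sends normal formulas to normal formulas.

Since $Q_2\subseteq Q_1\subseteq Q_0$, the translation of $\neg Kh(p,\neg p)$ is equivalent to $\Diamond^1p$. The diamonds $\Diamond^0$ and $\Diamond^2$ are themselves normal. So if the logic of $Kh$ were disguised normal, $\Lambda$ would be too. But (1) fails for $a=\{\{x,y\}\}$, $b=\{\{x\}\}$ and $e=\{\{y\}\}$, contradicting Proposition 4.4. ∎

### 5.4 Disjunctive axioms and value-free semantics

Call a formula *disjunctive* if it is a Boolean combination of formulas $\Diamond^lp_I$. The axiom $\mathtt{LOC}$ is an example. For logics with such axioms, the characterization needs no semantic hypothesis and no ordinary diamond.

**Theorem 5.6.** *A monotone logic with finitely many diamonds that is axiomatized by disjunctive formulas is disguised normal iff it contains $\mathtt{LOC}$. Given finitely many such axioms, it is decidable whether this is the case.*

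*Proof.* One direction is Theorem 3.3. For the other, let $\Lambda$ be the logic, and let $\Gamma$ be a maximal $\Lambda$-consistent set containing $\neg\mathtt{LOC}$.

Put $D=\{o,p,q,r\}$, where $o$ is a new symbol. For $A\subseteq D$, let $\widehat A$ be the disjunction of the variables in $A$. Define a value scale by $Q_l=\{A:\Diamond^l\widehat A\in\Gamma\}$.

In a frame for a value scale, $\mu_s$ preserves all finite unions. Hence a disjunctive formula is true at $s$ iff $\Gamma$ contains its instance in which each variable $v$ is replaced by $\widehat{A_v}$, where $A_v=\mu_s([\![v]\!])$. So the axioms, and hence all of $\Lambda$, are valid on every frame for this scale. But (1) fails for $a=\{o,p\}$, $b=\{q\}$ and $e=\{r\}$. By Proposition 4.4, $\Lambda$ is not disguised normal.

The argument also shows that $\mathtt{LOC}\notin\Lambda$ iff some value scale on a four-element set validates the axioms but not $\mathtt{LOC}$. There are finitely many such scales. The validity of a disjunctive formula on all frames for one of them is checked by trying every assignment of subsets of $D$ to its variables. ∎

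With a single diamond, the instance $p=\bot$ of $\mathtt{LOC}$ gives distribution over disjunction. Such a logic is therefore disguised normal only if it is already normal. This excludes the least monotone logic. It also excludes the weakly aggregative logics $\mathbb K_n$ for $n\ge2$ [10, 15], whose characteristic axiom can be written as $\Diamond(p_0\lor\dots\lor p_n)\to\bigvee_i\Diamond\bigvee_{k\ne i}p_k$.

Finally, we extend the value-free semantics of [7] to all the positive cases. The next lemma is an instance of the usual passage from one-step completeness to completeness (cf. [12, 17]).

**Lemma 5.7.** *For a value scale with finite $L$, the logic $\Lambda$ of all value frames is axiomatized by its disjunctive members.*

*Proof.* Let $\Lambda'\subseteq\Lambda$ be the monotone logic they generate, and let $\varphi$ be $\Lambda'$-consistent. List as $\chi_1,\dots,\chi_k$ the $\Lambda'$-consistent conjunctions that choose, for each subformula of $\varphi$, either it or its negation. Choose maximal $\Lambda'$-consistent sets $\Gamma_i\ni\chi_i$.

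Let $\eta_i$ be the conjunction of those formulas $\Diamond^lp_I$ and $\neg\Diamond^lp_I$, for $I\subseteq\{1,\dots,k\}$, whose instances under $p_h\mapsto\chi_h$ lie in $\Gamma_i$. The disjunctive formula $\neg\eta_i$ is not in $\Lambda'$, so it is not in $\Lambda$. A state satisfying $\eta_i$ provides sets $A_{i1},\dots,A_{ik}\subseteq D$ with

$$\bigcup_{h\in I}A_{ih}\in Q_l\iff\Diamond^l\chi_I\in\Gamma_i\qquad\text{for all }l\text{ and }I.$$

On $\{1,\dots,k\}\times D$, put $c(i,d)=d$, and let $(i,d)\to(h,d')$ iff $d'\in A_{ih}$. Make a variable true at $(i,d)$ iff it is in $\Gamma_i$.

Each subformula $\psi$ of $\varphi$ is $\Lambda'$-equivalent to $\chi_I$ for $I=\{h:\psi\in\Gamma_h\}$. By induction, using the displayed equivalence for the diamonds, $\psi$ holds at $(i,d)$ iff $\psi\in\Gamma_i$. Thus $\varphi$ is satisfiable. ∎

Take primitive $2^m$-ary diamonds $\triangle_0,\dots,\triangle_m$ with their standard relational semantics. Let $\varphi^\triangle$ result from $\varphi$ by replacing each $\Diamond^j$ with the diagonal of $\triangle_j$.

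**Theorem 5.8.** *For every local value scale with $L=\{0,\dots,m\}$, there is a class $\mathcal C$ of polyadic Kripke frames, defined by a set of first-order sentences, such that $\varphi$ is valid on all value frames iff $\varphi^\triangle$ is valid on $\mathcal C$. Every polyadic formula is equivalent over $\mathcal C$ to some $\varphi^\triangle$.*

*Proof.* Let $\Lambda$ be the logic of all value frames. It contains $\mathtt{LOC}$, by the proof of (ii)⇒(iii) in Theorem 4.5. Let $N$ be the normal polyadic logic whose axioms are

- $\triangle_j(\bar p)\leftrightarrow F_j(\bar p)^\triangle$, for each $j$, and
- $\eta^\triangle$, for each disjunctive $\eta\in\Lambda$.

The first axioms make every polyadic formula $N$-equivalent to some $\varphi^\triangle$. By Lemma 5.7, $\varphi\in\Lambda$ implies $\varphi^\triangle\in N$. Conversely, by Theorem 3.3, reading $\triangle_j$ as $F_j$ sends $N$ into $\Lambda$, and sends $\varphi^\triangle$ to a formula equivalent to $\varphi$. So $\varphi\in\Lambda$ iff $\varphi^\triangle\in N$.

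Each axiom is propositionally equivalent to a conjunction of implications whose two sides are built from variables, $\top$ and $\bot$ by $\land$, $\lor$ and diamonds. These are Sahlqvist implications. A normal logic with Sahlqvist axioms is sound and strongly complete for the frames defined by their first-order correspondents [2, Theorems 3.54 and 4.42]. Take these frames as $\mathcal C$. ∎

## 6 Discussion and future work

In [7], the axiom $\mathtt{Kv}^r\lor$ marks the failure of normality for the unary diamond. Our results show that it is also exactly the condition under which a normal presentation exists. For $K$ and finitely many conditional knowing-wh operators, $\mathtt{LOC}$ plays the same role. When it holds, the single construction of Section 3 gives the normal operators. When it fails, no choice of definable normal operators will do. This concerns definitional equivalence only, and such logics may still be proper fragments of normal ones.

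Our characterization assumes finitely many unary monotone diamonds and a rich class of frames or disjunctive axioms. The following cases remain open.

- **Infinitely many questions.** Theorem 5.3 shows that each question must have finite height, but we have no exact criterion for a given infinite family.
- **Modalities that depend on both the $\varphi$-worlds and the $\neg\varphi$-worlds,** such as knowing whether in the absence of $K$, and the other bundles of [3].
- **Primitive operators with several formula arguments.** Section 5.3 treats one of them by reduction to the unary case.
- **Value-free semantics over multi-agent S5 frames.** Theorem 4.5 and Remark 4.6 apply there, but the construction in Lemma 5.7 does not.
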